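# On the Number of Noisy Agents in Non-convex Distributed Resource Allocation: Saddle Point Escape and Planarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian-weighted gradient descent escapes the saddle points of a non-convex resource allocation problem when noise is added in every feasible direction. We ask which agents actually need to be noisy. For one resource and regular stationary points, we characterize exactly the sets of agents that suffice for all costs and edge weights. With such a set, the method reaches a neighborhood of a local minimizer in polynomial time. With any other set, it can be trapped for a time exponential in the inverse noise variance. On a 3-connected network of any size, three noisy agents suffice if and only if the network is planar. On a tree, the number needed is the metric dimension. With two resources, even a 3-connected planar network can require a constant fraction of all agents.

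## 1. Introduction

In distributed resource allocation, $m\ge2$ agents share a demand $r\in\mathbb R^n$ for $n$ resources at least total cost:

$$
\min_{\theta\in(\mathbb R^n)^m}\ F(\theta)=\sum_{i=1}^m f_i(\theta_i)\qquad\text{subject to}\qquad\sum_{i=1}^m\theta_i=r. \tag{1.1}
$$

The costs $f_i$ are private and need not be convex. The agents communicate over an undirected graph $G=(V,E)$ with edge weights $w_{ij}>0$ and weighted Laplacian $L$. We put $\hat L=L\otimes I_n$.

The classical method for (1.1) is **Laplacian-weighted Gradient Descent (LGD)** [7, 18],

$$
\theta^{k+1}=\theta^k-\alpha\hat L\nabla F(\theta^k).
$$

Its iterates stay feasible, but it can stall at a saddle point. Qin and Pu [14] add Gaussian noise with covariance proportional to $\hat L$ and prove that an approximate second-order stationary point is then reached with high probability. Their noise excites all $(m-1)n$ feasible directions. Every agent applies it, using a row of $\sqrt L$ and a seed shared across the network.

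Suppose instead that only a set $S$ of agents can be modified. These agents add private noise to the gradients they report, and the others run plain LGD. For which $S$ does the network still escape every saddle point?

Standard escape theorems do not decide this. Finite-time results use isotropic noise [6, 10], or assume that the noise excites the direction of most negative curvature [5]. Asymptotic results need only some unstable direction to be excited [2], but they also take this as a hypothesis. In consensus optimization all agents share one variable, and a single agent can supply the excitation [17]. In (1.1), the unstable direction may be a trade between two agents far from $S$.

Network control suggests a sufficient condition. Inputs on a zero forcing set make every linear system with the pattern of $G$ controllable [1, 13], whereas symmetries obstruct controllability [15]. However, zero forcing can require a constant fraction of the agents even on 3-connected planar graphs (Section 4.6).

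Escape needs much less than controllability. We observe that, for one resource, the *slowest* unstable mode of a saddle point gives a null vector of a graph Schrödinger operator with at most one negative eigenvalue. Such operators underlie Colin de Verdière's characterization of planarity [4]. Their null vectors were studied in [8, 9], and variants of zero forcing for matrices with few negative eigenvalues appear in [3]. To our knowledge, this theory has not been connected with saddle point escape before.

Our contributions are the following.

- We introduce *twin-breaking* sets and prove that these null vectors cannot be too small on them (Proposition 2.8). This is a quantitative form of an argument of van der Holst [8].
- For one resource, we prove that noise on a twin-breaking set leads to a local minimizer in polynomial time (Theorem 3.1), and that every other set fails on some instance (Theorem 3.2).
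- We deduce that three agents on a common face suffice on every 3-connected planar network, and that no three agents suffice on a non-planar one (Corollary 3.3). The positive statement fails for two resources (Proposition 3.4).

Section 2 gives the assumptions and supporting results, and Section 3 the algorithm and main results. Proofs are in Section 4 and examples in Section 5.

### 1.1. Notation

Norms are Euclidean or spectral unless marked otherwise. For $U\subseteq V$, the vector $p_U$ agrees with $p$ on $U$ and is zero elsewhere. A set of agents is *connected* if it induces a connected subgraph. The space of feasible directions is $\mathcal T=\{d:\sum_i d_i=0\}$. The *compression* of a symmetric matrix is the operator on $\mathcal T$ defined by its quadratic form. The least positive eigenvalue of $L$ is $\lambda^+_{\min}(L)$.

## 2. Assumptions and Supporting Results

### 2.1. Assumptions

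The first three assumptions are those of [14].

**Assumption 2.1 (Lipschitz continuity).** Every $\nabla f_i$ is $L^g$-Lipschitz and every $\nabla^2f_i$ is $L^H$-Lipschitz.

**Assumption 2.2 (Coercivity).** Every $f_i$ is coercive.

**Assumption 2.3 (Connected network).** The graph $G$ is connected.

**Definition 2.4.** A feasible $\theta$ is *stationary* if $\sqrt{\hat L}\,\nabla F(\theta)=0$. As in [14], it is *$(\epsilon,\gamma)$-second-order stationary* if

$$
\|\sqrt{\hat L}\,\nabla F(\theta)\|\le\epsilon\quad\text{and}\quad d^\top\nabla^2F(\theta)d\ge-\gamma\|d\|^2\ \text{ for all } d\in\mathcal T.
$$

We call it *regular* if $\nabla^2F(\theta)$ and its compression are both nonsingular.

**Assumption 2.5 (Regularity).** Every stationary point of (1.1) is regular.

This assumption is not made in [14]. It cannot simply be dropped here, because an agent with a locally linear cost absorbs noise without passing it on (Section 5.2). The next result shows that it is mild.

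**Proposition 2.6.** *Let $n=1$ and let Assumptions 2.1 and 2.3 hold. If every $f_i''$ has at most countably many zeros, then Assumption 2.5 holds for almost every demand $r$. This covers all coercive analytic costs.*

Fix a feasible $\theta^0$. By compactness, Assumptions 2.1–2.3 and 2.5 give an $\eta>0$ with the following property, a version of the strongly Morse condition of [12]:

> **(R)** If $\theta$ is feasible, $F(\theta)\le F(\theta^0)+1$ and $\|\sqrt{\hat L}\,\nabla F(\theta)\|\le\eta$, then neither $\nabla^2F(\theta)$ nor its compression has an eigenvalue in $(-\eta,\eta)$.

### 2.2. Twin-breaking Sets

**Definition 2.7.** A *twin pair* consists of disjoint, nonempty, connected sets $U,W\subseteq V$ such that each agent outside $U\cup W$ has neighbors in both sets or in neither. A set $S$ is *twin-breaking* if it meets $U\cup W$ for every twin pair. The least size of such a set is $\tau(G)$.

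Thus $U$ and $W$ become twin vertices when each is contracted to a point. Cutting an edge of a spanning tree gives a twin pair with $U\cup W=V$, so twin-breaking sets are nonempty.

**Proposition 2.8.** *Let $G$ be connected. Let $M$ be a symmetric $m\times m$ matrix with at most one negative eigenvalue, with $M_{ij}\le-1$ on edges and $M_{ij}=0$ for distinct nonadjacent $i,j$. Let $B\ge\max\{m,\|M\|\}$. If $S$ is twin-breaking and $Mp=0$, then*

$$
\|p_S\|_\infty\ge(2B)^{-6m^2}\|p\|_\infty .
$$

The Colin de Verdière number $\mu(G)$ is the largest nullity of a symmetric matrix with this sign pattern, exactly one negative eigenvalue, and the strong Arnold property. We use only the following facts [4, 9]. The parameter is minor-monotone and $\mu(K_{k+1})=k$. A connected graph has $\mu\le1$, $2$ or $3$ exactly when it is a path, outerplanar or planar, respectively.

A set is *resolving* if each vertex is determined by its distances to the set. The least size of a resolving set is the *metric dimension* [16].

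**Proposition 2.9.** *Let $G$ be connected.*

1. *We have $\mu(G)\le\tau(G)\le m-1$.*
2. *If $G$ is a tree, then its twin-breaking sets are its resolving sets.*
3. *If $G$ is $k$-connected with $k\in\{1,2,3\}$, then $\tau(G)\ge k$. Equality holds exactly when $G$ is a path, outerplanar or planar, respectively. One may then take an endpoint, two consecutive agents of the outer cycle, or any three agents on a common face.*

For several resources we use zero forcing [1]. A set $S$ is *zero forcing* if it can be grown to $V$ by the following rule: when a member of the current set has exactly one neighbor outside the set, add that neighbor.

## 3. Main Results

We study the following method, which needs neither $\sqrt L$ nor a shared seed.

> **Algorithm 1 (LGD with noise on $S$).** Start from a feasible $\theta^0$. In round $k$, each agent $i$ does the following.
>
> 1. If $i\in S$, draw an independent $\xi_i^k\sim\mathcal N(0,\sigma^2I_n)$. Otherwise set $\xi_i^k=0$.
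> 2. Send $g_i^k=\nabla f_i(\theta_i^k)+\xi_i^k$ to all neighbors.
> 3. Set $\theta_i^{k+1}=\theta_i^k-\alpha\sum_{j\sim i}w_{ij}(g_i^k-g_j^k)$.

In aggregate form,

$$
\theta^{k+1}=\theta^k-\alpha\hat L\big(\nabla F(\theta^k)+\xi^k\big), \tag{3.1}
$$

so every iterate is feasible. A step size is *admissible* if $0<\alpha\le1/(\|L\|L^g)$.

Put $D=F(\theta^0)-\sum_i\min f_i$ and $w_{\min}=\min_{ij\in E}w_{ij}$. We measure an instance by any number $\Gamma$ that bounds all of

$$
mn,\quad\|L\|,\quad1/\lambda_{\min}^+(L),\quad1/w_{\min},\quad L^g,\quad L^H,\quad1/\eta,\quad\alpha,\quad1/\alpha,\quad D.
$$

The costs are *$\Gamma$-analytic* if each extends holomorphically to $\{\|\operatorname{Im}z\|<1/\Gamma\}$ and has a $\Gamma$-Lipschitz Hessian there.

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let Assumptions 2.1–2.3 and 2.5 hold, and let $\alpha$ be admissible. Suppose that $n=1$ and $S$ is twin-breaking, or that $n$ is arbitrary and $S$ is zero forcing. Assume one of the following:*

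- *(a) $0<\sigma\le\Gamma^{-cm^2}$ and $K=\lceil\Gamma^c\log(1/\sigma)\rceil$;*
- *(b) the costs are $\Gamma$-analytic, $0<\sigma\le\Gamma^{-c}$ and $K=\lceil\Gamma^c\log^2(1/\sigma)\rceil$.*

*Then, with probability at least $1-\sqrt\sigma$, some iterate $\theta^k$ with $k\le K$ is $(\sqrt\sigma,0)$-second-order stationary and lies within $\sqrt\sigma$ of a strict local minimizer of (1.1).*

For accuracy $\epsilon$ and failure probability $\delta$, take the largest allowed $\sigma\le\min\{\epsilon^2,\delta^2\}$. In both cases, $K$ is then polynomial in $\Gamma$ and $\log(1/(\epsilon\delta))$. Case (a) uses exponentially small noise. Case (b) allows noise of inverse polynomial size.

For one resource, the condition on $S$ is also necessary.

**Theorem 3.2.** *Let $n=1$, let $G$ be connected, and suppose that $S$ is not twin-breaking. Then there are weights, costs and a demand satisfying Assumptions 2.1–2.3 and 2.5, a feasible $\theta^0$, and $\gamma_0>0$ with the following property. For each admissible $\alpha$ there is $c_1>0$ such that, for all $\sigma,\epsilon>0$ and all $K$,*

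$$
\mathbb P\big[\exists k\le K:\ \theta^k\text{ is }(\epsilon,\gamma_0)\text{-second-order stationary}\big]\le2mnK\,e^{-c_1/\sigma^2}. \tag{3.2}
$$

Call $S$ *sufficient* if the following holds for all weights, costs and demands satisfying our assumptions, all feasible $\theta^0$, all admissible $\alpha$ and all $\epsilon,\gamma>0$. As $\sigma\to0$, Algorithm 1 reaches an $(\epsilon,\gamma)$-second-order stationary point in $O(\log(1/\sigma))$ iterations with probability tending to one. The two theorems and Proposition 2.9 now answer our question.

**Corollary 3.3.** *For one resource, $S$ is sufficient if and only if it is twin-breaking. In particular:*

- *one noisy agent can be sufficient only on a path;*
- *the least number on a tree is its metric dimension;*
- *a 3-connected network has a sufficient set of three agents if and only if it is planar.*

The number is not monotone in the edge set. For $m\ge4$, a star needs $m-2$ noisy agents, a wheel needs $3$, and a complete graph needs $m-1$.

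The planar result is special to one resource.

**Proposition 3.4.** *Let $n\ge2$. There are arbitrarily large 3-connected planar networks on which the conclusion of Theorem 3.2 holds, with unit weights, for every $S$ with $|S|<m/14$.*

## 4. Proofs

### 4.1. Proof of Proposition 2.6

The set $\{f_i''\ne0\}$ is a countable union of open intervals, and $f_i'$ has a $C^1$ inverse on each. Hence every level set of $f_i'$ is countable.

At a stationary point, all $f_i'(\theta_i)$ equal a common price $\pi$. If some $f_i''(\theta_i)=0$, then $\pi$ lies in a fixed countable set, and therefore so does $r$.

Otherwise $r=\sum_i(f_i')^{-1}(\pi)$ for one of countably many choices of branches. This function of $\pi$ has derivative $\sum_i1/f_i''(\theta_i)$, which vanishes exactly when the compression is singular. By Sard's theorem, such demands form a null set. ∎

### 4.2. Proof of Proposition 2.8

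For a connected set $U$, let $\lambda_U$ be the least eigenvalue of the principal submatrix of $M$ on $U$. By the Perron–Frobenius theorem it has a positive unit eigenvector $\phi^U$, which we extend by zero. For neighbors $i,j\in U$, the eigenvalue equation gives $\phi^U_j\le(M_{ii}-\lambda_U)\phi^U_i\le2B\phi^U_i$. Some entry is at least $m^{-1/2}$, so

$$
\phi^U_i\ge\omega:=(2B)^{-m}\qquad(i\in U). \tag{4.1}
$$

Put $\delta=(2B)^{-4m-3}$ and normalize $\|p\|_\infty=1$. If the claim fails, then $\|p_S\|_\infty\le\delta^m$. One of the $m$ intervals $(\delta^{j+1},\delta^j)$, $0\le j<m$, contains no $|p_i|$. With $t=\delta^j$, we obtain a partition

$$
V_+=\{i:p_i\ge t\},\qquad V_-=\{i:p_i\le-t\},\qquad V_0=\{i:|p_i|\le\delta t\}\supseteq S .
$$

We have $\|Mp_{V_0}\|\le B^2\delta t<t$. If $z\in V_0$ had neighbors in exactly one of $V_+$ and $V_-$, these would contribute at least $t$ in absolute value to $(Mp)_z=0$, which is impossible. So each $z\in V_0$ has neighbors in both sets or in neither. Since $G$ is connected, both sets are nonempty.

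If both were connected, they would form a twin pair missing $S$. After changing the sign of $p$ if necessary, $V_+$ therefore has two distinct components $U_1,U_2$. For either component $U$, the identity $p_U^\top Mp=0$ gives

$$
p_U^\top Mp_U=-p_U^\top Mp_{V_-}-p_U^\top Mp_{V_0}\le B^2\delta t\|p_U\|\le B^2\delta\|p_U\|^2 .
$$

Here we used $p_U^\top Mp_{V_-}\ge0$ and $\|p_U\|\ge t$. Thus $\lambda_{U_1},\lambda_{U_2}\le B^2\delta$.

Let $a_j=(\phi^V)^\top\phi^{U_j}\in[\omega,1]$ and $y=a_2\phi^{U_1}-a_1\phi^{U_2}$. No edge joins $U_1$ to $U_2$, so $y^\top My\le2B^2\delta$. Moreover, $y$ lies in the invariant subspace $(\phi^V)^\perp$, on which $M\succeq0$. Hence

$$
\|My\|^2\le B\,y^\top My\le2B^3\delta<\omega^4 .
$$

By (4.1), an agent $z\notin U_1\cup U_2$ with neighbors in exactly one of the two sets would have $|(My)_z|\ge\omega^2$. So $(U_1,U_2)$ is a twin pair missing $S$, a contradiction. ∎

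### 4.3. Proof of Proposition 2.9

**Part 1.** Rescale a matrix attaining $\mu(G)$. By Proposition 2.8, restriction to a twin-breaking set is injective on its kernel, so $\mu(G)\le\tau(G)$. Every twin pair contains at least two agents, so any $m-1$ agents are twin-breaking.

**Part 2.** The empty set has neither property, so let $S\ne\emptyset$. If a twin pair $(U,W)$ misses $S$, some outside agent $z$ is adjacent to both sets. A second such agent, or an edge between $U$ and $W$, would create a cycle. So $U$ and $W$ are components of $G-z$. Conversely, any two components of $G-z$ form a twin pair.

Two distinct vertices have the same distances to $S$ exactly when their midpoint is a vertex $z$ and the components of $G-z$ containing them both miss $S$. The two properties therefore fail under the same condition.

**Part 3.** For $k\le3$, a $k$-connected graph has a $K_{k+1}$ minor. Part 1 then gives $\tau(G)\ge k$, and shows that equality forces $G$ into the stated class.

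For the converse we follow the minor argument of [8]. Let $S$ be the stated set, and suppose that a twin pair $(U,W)$ misses it. By Menger's theorem, there are $k$ paths from some $u\in U$ to $S$ that share only $u$. Let $P_j$ be the part of the $j$th path after its last visit to $U\cup W$. The first vertex of $P_j$ is adjacent to both $U$ and $W$.

Add a new vertex $o$ adjacent to all of $S$. The graph is still a path, outerplanar or planar, respectively. But $P_1,\dots,P_k$ and $U,W,\{o\}$ form a $K_{k,3}$ minor, which that class excludes. ∎

### 4.4. Proof of Theorem 3.1

We use the auxiliary function of [14], $\Psi(x)=F(\theta^0+\sqrt{\hat L}\,x)$, restricted to $x\in\mathcal T$. With $Q=-\alpha\sqrt{\hat L}$ and $x^0=0$, iteration (3.1) becomes

$$
x^{k+1}=x^k-\alpha\nabla\Psi(x^k)+Q\xi^k .
$$

We write $X\lesssim Y$ if $X\le\Gamma^CY$ for an absolute constant $C$ that does not depend on $c$. Define

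$$
\gamma=\tfrac12\Gamma^{-2},\quad\rho=\Gamma^3,\quad q=(1+\alpha\gamma)^{-1/2},\quad\Theta=2\sum_{j\in\mathbb Z}q^{|j|},\quad R=\min\Big\{\frac\gamma\rho,\frac1{2\alpha\rho\Theta}\Big\},
$$

$$
\iota=\log(1/\sigma),\qquad\nu=\sigma\big(\sqrt{mn}+\sqrt{2\iota}\big),\qquad T=\lceil2\iota/\log(1/q)\rceil .
$$

Both $\nabla^2\Psi$ and $\nabla^2F$ are $\rho$-Lipschitz as functions of $x$. We also have $\Theta\lesssim1$, $1/R\lesssim1$, $T\lesssim\iota$ and $q^T\le\sigma^2$. Gaussian concentration gives $\mathbb P[\|\xi^k\|>\nu]\le\sigma$. The constant $c$ is chosen last, so large that each of the finitely many quantities below that is $\lesssim\iota^3\sigma^{1/4}$ is at most $1$.

The proof has four steps. Lemma 4.1 places points of small gradient near critical points. Lemma 4.2 shows that the noise reaches an unstable mode. This need not be the most unstable mode, so the coupling argument of [10, 14] does not apply. We use the classical Lyapunov–Perron representation instead (Lemma 4.3), and deduce escape in Lemma 4.4.

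Call $x$ *quiet* if $\Psi(x)\le\Psi(0)+1$ and $\|\nabla\Psi(x)\|\le\gamma R/4$.

**Lemma 4.1.** *The ball of radius $R$ about a quiet point $x$ contains exactly one critical point $x^*$ of $\Psi$, and $\|x-x^*\|\le R/4$. At $x^*$, neither $H=\nabla^2F$ nor $A=\nabla^2\Psi$ has an eigenvalue in $(-\gamma,\gamma)$.*

*Proof.* On $\mathcal T$ we have $\nabla^2\Psi=\sqrt{\hat L}\,\nabla^2F\sqrt{\hat L}$. By (R), neither Hessian has an eigenvalue in $(-2\gamma,2\gamma)$ at $x$. Each changes by at most $\gamma$ on the ball. Hence $y\mapsto y-\nabla^2\Psi(x)^{-1}\nabla\Psi(y)$ is a $\frac12$-contraction there, and it moves $x$ by at most $R/8$. Its unique fixed point is $x^*$. ∎

In the next three lemmas, $x^*$, $H$ and $A$ are as in Lemma 4.1.

**Lemma 4.2.** *If $A$ has a negative eigenvalue, then there are $\lambda\ge\gamma$ and a unit vector $e\in\mathcal T$ with $Ae=-\lambda e$ and*

$$
\|(\sqrt{\hat L}\,e)_S\|\ge\kappa:=\Gamma^{-c_0m^2},
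$$

*where $c_0$ is an absolute constant.*

*Proof.* For $s\ge0$, put $M(s)=\hat L+sH^{-1}$. Let $s>0$. If $Ae=-se$ with $e\ne0$, then $p=H\sqrt{\hat L}\,e$ is a nonzero null vector of $M(s)$. Conversely, given such a null vector, $e=-\sqrt{\hat L}\,p/s$ satisfies $\sqrt{\hat L}\,e=H^{-1}p\ne0$ and $Ae=-se$.

Let $-\lambda$ be the negative eigenvalue of $A$ closest to zero, with unit eigenvector $e$. Put $v=\sqrt{\hat L}\,e$, $p=Hv$ and $M=M(\lambda)/w_{\min}$. Then $Mp=0$ and $B:=\max\{m,\|M\|\}\lesssim1$.

Suppose that $n=1$ and $S$ is twin-breaking. The second smallest eigenvalue of $M(0)=L$ is positive, and $M(s)$ is nonsingular for $0<s<\lambda$. By continuity, $M$ has at most one negative eigenvalue. Proposition 2.8 gives

$$
\|p_S\|\ge m^{-1/2}(2B)^{-6m^2}\|p\|. \tag{4.2}
$$

Suppose instead that $S$ is zero forcing. If $j$ is the only neighbor of $i\in U$ outside $U$, then block row $i$ of $Mp=0$ gives $\|p_j\|\le B\|p_U\|$. Hence $\|p\|\le(2B)^m\|p_S\|$, and (4.2) holds again.

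Finally, $H$ is block diagonal, so $\|v_S\|\ge\|p_S\|/\Gamma$. Also $\|p\|\ge\gamma\|v\|\ge\gamma\Gamma^{-1/2}$. These bounds and (4.2) prove the lemma. ∎

Put $y^k=x^k-x^*$ and $\Lambda=I-\alpha A$. Then

$$
y^{k+1}=\Lambda y^k+\mathcal R(y^k)+Q\xi^k,\qquad\mathcal R(0)=0,\quad\|\mathcal R'(y)\|\le\alpha\rho\|y\|. \tag{4.3}
$$

In particular, $\mathcal R$ is $1/(2\Theta)$-Lipschitz on the ball of radius $R$. Let $P_s$ and $P_u$ project onto the positive and negative spectral subspaces of $A$. On these subspaces, $\Lambda$ has spectrum in $[0,q^2]$ and $[q^{-2},2]$, respectively.

**Lemma 4.3.** *Every sequence with $y^{k+1}=\Lambda y^k+u^k$ for $0\le k<N$ satisfies*

$$
y^k=\Lambda^kP_sy^0+\Lambda^{k-N}P_uy^N+\sum_{j<k}\Lambda^{k-1-j}P_su^j-\sum_{j=k}^{N-1}\Lambda^{k-1-j}P_uu^j. \tag{4.4}
$$

*If $\|u^j\|\le\|y^j\|/(2\Theta)+b$ for all $j$, where $b\ge0$, then*

$$
\|y^k\|\le2\big(q^k\|P_sy^0\|+q^{N-k}\|P_uy^N\|+\Theta b\big). \tag{4.5}
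$$

*Proof.* To obtain (4.4), solve the stable part forward and the unstable part backward. The coefficient of $u^j$ has norm at most $2q^{2|k-j|}$.

By continuity we may assume $b>0$. Let $\omega_k$ be the bracket in (4.5), and let $a=\max_j\|y^j\|/\omega_j$. Since $\omega_j\le q^{-|k-j|}\omega_k$, formula (4.4) gives $\|y^k\|\le\omega_k+a\omega_k/2$. Hence $a\le2$. ∎

For $N\ge3T$, let $\mathcal E$ be the event that a solution of (4.3) has $\|y^k\|\le R/4$ for all $k\le N$ and $\|\xi^k\|\le\nu$ for all $k<N$. Lemma 4.3 with $b=\|Q\|\nu$ shows that, on $\mathcal E$,

$$
\|y^k\|\lesssim\nu\qquad(T\le k\le2T). \tag{4.6}
$$

**Lemma 4.4.** *There is $N\ge3T$, independent of $x^*$ and $y^0$, with $N\lesssim\iota$ in case (a) and $N\lesssim\iota^2$ in case (b), such that the following holds. If $A$ has a negative eigenvalue, then $\mathbb P[\mathcal E]\le\sigma^{3/4}$ for every fixed $y^0$ with $\|y^0\|\le R/4$.*

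*Proof.* Take $e$ and $\lambda$ from Lemma 4.2, and put $\beta=1+\alpha\lambda\in[q^{-2},2]$.

**Case (a).** Let $N=3T$. Projecting (4.3) onto $e$ gives

$$
e^\top y^T+\sum_{j=0}^{T-1}\beta^{-j-1}e^\top Q\xi^{T+j}=\beta^{-T}e^\top y^{2T}-\sum_{j=0}^{T-1}\beta^{-j-1}e^\top\mathcal R(y^{T+j}).
$$

On $\mathcal E$, the right side has absolute value $\lesssim\nu^2$ by (4.6). Given $y^T$, the left side is Gaussian with standard deviation at least $\alpha\kappa\sigma/2$. Therefore

$$
\mathbb P[\mathcal E]\lesssim\frac{\nu^2}{\kappa\sigma}\lesssim\frac{\sigma\iota}{\kappa}.
$$

For $\sigma\le\Gamma^{-cm^2}$ and $c$ large, this gives $\mathbb P[\mathcal E]\le\sigma^{3/4}$.

**Case (b).** Now the nonlinear terms may exceed the linear effect of the noise. We show that staying near $x^*$ forces an analytic function of the noise to be very small.

*The analytic function.* The map $\mathcal R$ extends holomorphically to the complex ball of radius $R$, with the same bounds. Put $\nu_0=R/(4\Theta\|Q\|)$, so that $\nu_0\lesssim1$ and $1/\nu_0\lesssim1$. Let $\zeta=(\zeta^0,\dots,\zeta^{N-1})$ be a complex input supported on $S$, with $\|\zeta\|<\nu_0$.

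In the right side of (4.4), keep $P_sy^0$, replace $P_uy^N$ by $0$, and put $u^j=\mathcal R(Y^j)+Q\zeta^j$. This defines a map on sequences $Y$ with $\max_k\|Y^k\|\le R$. Its values have norm at most $R/4+R/2+R/4$, and it is a $\frac12$-contraction.

Its fixed point $Y(\zeta)$ solves (4.3) with input $\zeta$ and boundary conditions $P_sY^0=P_sy^0$ and $P_uY^N=0$. As a uniform limit of Picard iterates, $Y(\zeta)$ is holomorphic in $\zeta$ and real for real $\zeta$.

Write $\xi=(\xi^0,\dots,\xi^{N-1})$. We will choose $N\lesssim\iota^2$, so that $\|\xi\|\le\sqrt N\nu\le\nu_0/20$ on $\mathcal E$. Lemma 4.3, applied to $y-Y(\xi)$ with $b=0$, then gives

$$
\|Y^0(\xi)-y^0\|\le q^N\qquad\text{on }\mathcal E. \tag{4.7}
$$

*Its derivative is not too small.* Let $J$ be the derivative of $Y^0$ at $\zeta=0$. Consider the unit input $\zeta$ whose only nonzero term is $\zeta^{T_0}$, chosen with $e^\top Q\zeta^{T_0}\ge\alpha\kappa$. The derivative $Z$ of $Y$ in this direction solves

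$$
Z^{k+1}=\Lambda Z^k+\mathcal R'(Y^k(0))Z^k+Q\zeta^k,\qquad P_sZ^0=P_uZ^N=0 .
$$

Lemma 4.3 gives $\|Y^k(0)\|\le q^k$ and $\|Z^k\|\lesssim1$. Hence (4.4) yields

$$
\big|e^\top Z^{T_0}+\beta^{-1}e^\top Q\zeta^{T_0}\big|\lesssim q^{T_0}.
$$

Since $\log(1/\kappa)\lesssim1$, there is $T_0\lesssim1$ such that $\|Z^{T_0}\|\ge\alpha\kappa/4$ whenever $N>T_0$. For $k<T_0$ we have $\|Z^{k+1}\|\le3\|Z^k\|$. Thus

$$
\|J\|\ge\|Z^0\|\ge j_0:=\min\{1,\,3^{-T_0}\alpha\kappa/4\},\qquad\log(1/j_0)\lesssim1 .
$$

Now let $N>\max\{3T,T_0\}$ be the least integer with $q^N<(\sigma^2j_0)^{5+2\iota}$. Then $N\lesssim\iota^2$.

*Small values are unlikely.* We use Cartan's estimate [11, Ch. I, Theorem 11]. It says that if $f$ is holomorphic on $|z|\le2\mathrm e a$, $f(0)=1$ and $0<\varepsilon\le1$, then

$$
\log|f(z)|\ge-\Big(2+\log\frac{3\mathrm e}{2\varepsilon}\Big)\log\max|f|
$$

for $|z|\le a$, outside discs whose radii sum to at most $4\varepsilon a$.

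Let $g$ be holomorphic on the unit disc with $|g|\le1$ and $g'(0)\ne0$. Cauchy's estimate gives $z_0$ with $|z_0|=1/20$ and $|g(z_0)|\ge|g'(0)|/20$. Applying Cartan's estimate to $g(z_0+\cdot)/g(z_0)$, with $a=1/10$ and $\varepsilon=\sigma^2$, gives

$$
|g(t)|\ge\big(|g'(0)|/20\big)^{5+2\iota} \tag{4.8}
$$

for all $t\in[0,1/20]$ outside a set of length at most $\sigma^2$.

Choose a real unit vector $u$ with $\|J^\top u\|=\|J\|$. Write $\xi=t\zeta$ with $t\ge0$ and $\|\zeta\|=\nu_0$. The variables $t$ and $\zeta$ are independent. Every chi density is bounded by $1$, so $t$ has density at most $\nu_0/\sigma$. Put

$$
g(z)=u^\top\big(Y^0(z\zeta)-y^0\big).
$$

This function is holomorphic and bounded by $1$ on the unit disc.

The event $|u^\top J\xi|<\sigma^2j_0$ has probability at most $\sigma$. On the rest of $\mathcal E$, we have $t\le1/20$ and $|g'(0)|=|u^\top J\xi|/t\ge20\sigma^2j_0$. By (4.7) and the choice of $N$, the number $t$ must then lie in the exceptional set of (4.8), which depends only on $\zeta$. Therefore $\mathbb P[\mathcal E]\le\sigma+\nu_0\sigma\le\sigma^{3/4}$. ∎

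*Proof of Theorem 3.1.* Put

$$
I=\Big\lceil\frac{32(D+1)}{\alpha\gamma^2R^2}\Big\rceil\lesssim1,\qquad K_0=I(N+1).
$$

For $c$ large, $K_0\le K$. With probability at least $1-K_0\sigma$, we have $\|\xi^k\|\le\nu$ for all $k<K_0$. We work on this event.

Since $\alpha$ is admissible, the descent lemma gives

$$
\Psi(x^{k+1})\le\Psi(x^k)-\frac\alpha2\|\nabla\Psi(x^k)\|^2+\frac\alpha2\|\sqrt{\hat L}\,\xi^k\|^2 .
$$

The noise terms sum to at most $1$. Hence $\Psi(x^k)\le\Psi(0)+1$ throughout, and $\frac\alpha2\sum_{k<K_0}\|\nabla\Psi(x^k)\|^2\le D+1$. So fewer than $I$ of these iterates fail to be quiet. If we divide the indices into $I$ windows of length $N+1$, some window contains only quiet iterates.

Consecutive iterates in that window differ by at most $\alpha\gamma R/4+\|Q\|\nu\le R/2$. By the uniqueness in Lemma 4.1, they all have the same critical point $x^*$, which is determined by the first iterate of the window. Thus $\mathcal E$ occurs for this window.

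By the Markov property, Lemma 4.4 and a union bound, the probability that this happens in some window at a saddle point is at most $I\sigma^{3/4}$. The total failure probability is at most $K_0\sigma+I\sigma^{3/4}\le\sqrt\sigma$.

Otherwise $A\succeq\gamma$, and $x^*$ is a strict local minimizer. Consider the iterate $T$ steps into the window. By (4.6), its gradient norm and the distance of its allocation from the minimizer are $\lesssim\nu$, and hence at most $\sqrt\sigma$. At this iterate $\nabla^2\Psi\succeq\gamma-\rho R/4>0$. Since $\sqrt{\hat L}$ maps $\mathcal T$ onto itself, $\nabla^2F$ is positive on $\mathcal T$. ∎

### 4.5. Proof of Theorem 3.2

**Lemma 4.5.** *Suppose that $F(\theta)=\frac12\theta^\top H\theta$ for $\|\theta\|_\infty\le1$, with $H$ invertible. Suppose that the compression of $H$ is nonsingular and has exactly one negative eigenvalue, and that*

$$
(\hat L+H^{-1})p=0,\qquad p\ne0,\qquad p_S=0 .
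$$

*Then, for every sufficiently small $r$, there are $\theta^0$ and $\gamma_0>0$ for which (3.2) holds.*

*Proof.* The quadratic cost has a unique stationary point, which is linear in $r$. Take it as $\theta^0$, with $r$ so small that $\|\theta^0\|_\infty\le1/2$. Choose $\gamma_0$ smaller than the modulus of the negative eigenvalue of the compression. Then no point with $\|\theta\|_\infty\le1$ is $(\epsilon,\gamma_0)$-second-order stationary.

As in Lemma 4.2, the vector $e=-\sqrt{\hat L}\,p$ spans the negative eigenspace of $A=\sqrt{\hat L}H\sqrt{\hat L}$. The vector $\sqrt{\hat L}\,e=H^{-1}p$ vanishes on $S$, so $e^\top Q\xi^k=0$.

The linear recursion $y^{k+1}=(I-\alpha A)y^k+Q\xi^k$, $y^0=0$, therefore stays in $\mathcal T\cap e^\perp$. On that space $I-\alpha A$ is a strict contraction. So each coordinate of $\sqrt{\hat L}\,y^k$ is a centered Gaussian with variance $O(\sigma^2)$, uniformly in $k$.

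The algorithm follows this recursion until some coordinate exceeds $1/2$ in absolute value. A union bound gives (3.2). ∎

To make concave costs coercive, define $\psi$ by

$$
\psi(0)=\psi'(0)=0,\qquad\psi''(t)=\max\{-1,\min\{1,|t|-2\}\}.
$$

This function satisfies Assumptions 2.1 and 2.2, equals $-t^2/2$ on $[-1,1]$, and has two inflection points.

*Proof of Theorem 3.2.* Let $(U,W)$ be a twin pair missing $S$. Choose $a\in U$ and $b\in W$. The *depth* of an agent of $U$ or $W$ is its distance, within that set, from $a$ or $b$. Put $p_i=2^{-\mathrm{depth}(i)}$ on $U$, $p_i=-2^{-\mathrm{depth}(i)}$ on $W$, and $p_i=0$ elsewhere.

We first choose the weights outside $U$ and $W$. An outside agent $z$ adjacent to $U\cup W$ has neighbors of both signs, so we can weight its edges to $U\cup W$ to make $(Lp)_z=0$. Give weight $1$ to every other edge, except those joining consecutive depths within $U$ or within $W$. This fixes

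$$
\Phi=\sum_{i\in U}\ \sum_{j\notin U,\ j\sim i}w_{ij}(p_i-p_j)>0 .
$$

Choose $0<\varepsilon<\Phi/m$.

Now process the agents $i\in U\setminus\{a\}$ in order of decreasing depth. The edges at $i$ that already have weights contribute a nonnegative amount to $(Lp)_i$. The remaining edges lead to the previous depth, where $p_j=2p_i$, and there is at least one of them. Give them a common positive weight such that $(Lp)_i=-\varepsilon p_i$. Treat $W\setminus\{b\}$ in the same way.

Since $\sum_{i\in U}(Lp)_i=\Phi$, we have $(Lp)_a\ge\Phi$. Similarly $(Lp)_b<0$. Define $H=\operatorname{diag}(h_i)$ by

$$
h_a=-\frac{p_a}{(Lp)_a}<0,\qquad h_b=-\frac{p_b}{(Lp)_b}<0,\qquad h_i=\frac1\varepsilon\quad(i\ne a,b).
$$

Then $(L+H^{-1})p=0$ and $\mathbf 1^\top H^{-1}\mathbf 1\le m\varepsilon-\Phi<0$.

The vector $H^{-1}\mathbf 1$ spans the $H$-orthogonal complement of $\mathcal T$, and it is a negative direction of $H$. As $H$ has exactly two negative eigenvalues, its compression is nonsingular with exactly one.

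Take $f_i=|h_i|\psi$ for $i\in\{a,b\}$, and $f_i(t)=h_it^2/2$ otherwise. By Proposition 2.6, there are arbitrarily small demands satisfying Assumption 2.5. Lemma 4.5 completes the proof. ∎

### 4.6. Proof of Proposition 3.4

Start with a plane triangulation on $N\ge4$ vertices. In each face $z_0z_1z_2$, insert a cell of 13 agents: a hub $a$, an inner cycle $y_0,\dots,y_5$, and an outer cycle $u_0,\dots,u_5$. Add the edges $ay_k$ and $y_ku_k$, and join $z_j$ to $u_{2j}$ and $u_{2j+1}$.

A cell together with its triangle is the graph of a convex polytope, namely a hexagonal prism with a pyramid on one base and a triangular cupola on the other. It is therefore 3-connected. Gluing along triangles preserves 3-connectivity, so the whole network is planar and 3-connected.

There are $m=27N-52$ agents and $2N-4\ge m/14$ cells. A set $S$ with $|S|<m/14$ misses some cell. Define $p$ on that cell by the table below, where $s=(-1)^k$, and set $p=0$ elsewhere. If $n>2$, pad the vectors with zeros. The table also lists $v=-\hat Lp$.

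| Agent | $p_i$ | $v_i$ | $p_i^\top v_i$ |
|---|---|---|---|
| $u_k$ | $(s,0)$ | $(s,1)$ | $1$ |
| $y_k$ | $(7s,1)$ | $(-41s,298)$ | $11$ |
| $a$ | $(0,300)$ | $(0,-1794)$ | negative |

The vector $v$ vanishes outside the cell, because the two neighbors of each $z_j$ in the cell cancel. On the two cycles, put

$$
H_i=\frac{p_ip_i^\top}{p_i^\top v_i}+I_n-\frac{v_iv_i^\top}{\|v_i\|^2}\succ0 .
$$

Put $H_a=\operatorname{diag}(1,-h,1,\dots,1)$ with $h=300/1794$, and $H_i=I_n$ outside the cell. Then $Hv=p$, so $(\hat L+H^{-1})p=0$.

The matrix $H$ is invertible with exactly one negative eigenvalue. Also $v\in\mathcal T$ and $v^\top Hv=-p^\top\hat Lp<0$. So $H$ is positive definite on the $H$-orthogonal complement of $v$, and its compression is nonsingular with exactly one negative eigenvalue.

Let $t$ be the second coordinate of $\theta_a$. Obtain $F$ from $\frac12\theta^\top H\theta$ by replacing $-ht^2/2$ with $h\psi(t)$. Lemma 4.5 applies, and it remains to check Assumption 2.5.

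Minimizing over the other coordinates under the constraint leaves the cost $h\psi(t)+\frac12(r-te_2)^\top C(r-te_2)$ for some $C\succ0$. A stationary point satisfies $h\psi'(t)+C_{22}t=(Cr)_2$. It is irregular only if $\psi''(t)=0$ or $h\psi''(t)+C_{22}=0$. The last expression is a nonzero constant on $[-1,1]$, so only finitely many $t$ satisfy either equation. Hence Assumption 2.5 holds for all $r$ outside finitely many hyperplanes. ∎

## 5. Examples

### 5.1. Smart Grid: Three Prosumers

Take the path $1-2-3$ with unit weights, and costs from the smart grid family of [14]:

$$
f_1(t)=f_3(t)=\tfrac12t^2-\log(1+t^2),\qquad f_2(t)=t^2-\tfrac12\log(1+t^2).
$$

We have $f_1''\ge-1$ and $f_2''\ge1$, so $F$ is strongly convex on the line $(t,r-2t,t)$. For small $r$, its minimizer on that line is a saddle point of (1.1), with negative curvature along $(1,0,-1)$.

If only the central agent is noisy and $\theta_1^0=\theta_3^0$, the iterates never leave this line, whatever the noise level. If only agent 1 is noisy, Theorem 3.1(b) applies for almost every $r$. The best connected agent is therefore the wrong one to choose.

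### 5.2. Agents with Locally Linear Costs

This example shows the role of Assumption 2.5. Let $n=1$ and $r=0$, and let $a$ be an agent that is neither in $S$ nor adjacent to it. On $[-1,1]$, let $f_a(t)=-t^2/2$, let the neighbors of $a$ have zero cost, and let all other costs be $t^2/2$. The origin is a saddle point.

Start at the origin. While the iterates remain in the unit cube, $a$ and its neighbors report zero gradients, so $\theta_a$ stays at zero. The iteration then agrees with that of a convex quadratic problem, whose coordinates are centered Gaussians with variance $O(k\sigma^2)$. By a union bound, leaving the cube takes $\Omega(\sigma^{-2}/\log(1/\sigma))$ iterations with probability tending to one.

Without regularity, escape in logarithmic time would thus require every agent to be in $S$ or adjacent to it.

## 6. Conclusions and Discussion

For one resource and regular stationary points, a twin pair without a noisy agent is the only obstruction to saddle point escape by LGD. The number of noisy agents needed is the graph parameter $\tau(G)$. It equals three on every 3-connected planar network, including networks whose zero forcing number grows linearly with $m$.

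Three questions remain open. For $n\ge2$, zero forcing sets suffice and twin-breaking sets need not, but we have no exact characterization. Theorem 3.2 chooses the edge weights, so a fixed weighting may need fewer noisy agents. Finally, we do not know whether noise of inverse polynomial size suffices without analyticity.
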